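# Specialisation in arbitrary task mixtures: a single-task formula for the learning curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequence model pretrained on a finite mixture of tasks can infer each task from its prompt, or it can specialise to the tasks of its corpus. The amount of data separating these behaviours has been studied one solvable model at a time, because it depends on an unlabelled clustering problem that couples all the tasks. Here we treat every mixture of $D$ independent random tasks, with arbitrary priors and weights, at every corpus size. We show that the average gain of the Bayes-optimal learner over the in-context predictor is the value of a convex program in which documents from different tasks never meet. When the gain has its natural size, of order $\log D$ nats per document, the error is of order $\log\log D$. The same program decides when out-of-distribution generalisation is unavoidable: where its value is negligible, every learner performs equally on seen and unseen tasks. For tasks whose information density concentrates, the program yields an equal-area rule with a first-order transition, which we evaluate for mixtures of Markov chains. The proof rests on an entropy bound for unions of independent spread random sets.

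## 1 Introduction

A model trained on finitely many tasks has two natural solutions available. The *in-context* predictor treats each prompt as coming from a new task. The *specialised* predictor recognises it as one of the training tasks. Which of them is learned determines the behaviour out of distribution, and transformers move between the two as task diversity and training data vary (Raventós et al., 2023; Wurgaft et al., 2025).

Cagnetta & Christensen (2026) asked for a theory that predicts this competition from the data alone. For $D$ random topics on $K$ words, and $N$ documents of length $T$, they derived an excess loss $D(K-1)/(2NT)$ for the Bayesian learner as $N\to\infty$. They proposed general mixtures of hidden Markov models, and the interaction between components of a heterogeneous corpus, as the next problems.

Parameter counting describes the end of the learning curve, when the tasks are already known approximately. The onset is harder. The learner does not know which documents share a task, so its posterior ranges over all partitions of the corpus. In principle it could profit from regularities that involve many tasks at once. We prove that such regularities are worth almost nothing, in any model.

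**Our contribution.**

- **A formula for every mixture.** The Bayes-optimal learning curve is determined, up to a logarithmic error, by first-moment constraints on documents from one task. No regularity, identifiability or concentration is assumed (Theorem 1).
- **An entropy bound for unions.** If no pattern is too likely to occur inside any one of many independent random sets, their union has nearly the entropy of a Poisson process (Theorem 2).
- **A criterion that binds all learners.** The same formula controls the largest possible gap between in-distribution and out-of-distribution performance (Theorem 3).
- **An equal-area rule.** For concentrated task families, specialisation is a first-order transition located by the learning curve of one task. We compute it for Markov chains, and show that the rule can fail without concentration (Theorem 4 and Section 5).

### 1.1 Related work

**Learning theories for task mixtures.** The law of Cagnetta & Christensen (2026) uses the fixed-dimension asymptotics of Clarke & Barron (1990). Lu et al. (2025) solve linear attention on regression tasks, and Gibson et al. (2026) study transformers on mixtures of Markov chains. Jeon et al. (2024) bound Bayesian prediction error through information and rate-distortion quantities. We obtain matching upper and lower bounds for all task families.

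**Thresholds for clustering.** For Gaussian mixtures, Lesieur et al. (2016) predicted the threshold with many clusters, Banks et al. (2018) located it up to a factor $\sqrt2$, and Even et al. (2024) found its order in general dimension. Closest to Theorem 4 is the work of Wang & Hu (2026). They match several shuffled views of many objects by comparing shared information with the logarithm of the number of objects. Their union bound over partitions of the views requires few views. Here the number of documents per task is unrestricted.

**Spread measures.** Our program is an entropic relative of the fractional expectation threshold (Talagrand, 2010; Alweiss et al., 2021; Frankston et al., 2021). Lee et al. (2025) use such thresholds to describe the recovery of one structure planted in independent noise. In a corpus, the noise around each task consists of the other tasks. Our proof borrows posterior resampling from Mossel et al. (2022), the density-restoring partition from Göös et al. (2017), and pinning from Montanari (2008). Its chain of exchanges is modelled on the output theorem of Burke (1956). We prove everything we need from these ideas.

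## 2 Data model and optimal predictors

**Task mixtures.** Documents take values in a finite set $\mathcal X$, such as the strings of $T$ tokens. A task is a probability distribution on $\mathcal X$. Tasks $P_1,\dots,P_D$ are drawn independently, each from its own prior, and have fixed weights $w_z>0$ summing to one. The corpus consists of a Poisson number of documents, of mean $N$, drawn independently from $\sum_z w_zP_z$.

Let $\zeta_z$ be the multiset of documents produced by task $z$. The Poisson size makes the $\zeta_z$ independent. The learner sees only their sum $\mathcal C=\sum_z\zeta_z$. We call the mixture *homogeneous* if the priors coincide and $w_z=1/D$, and then write $n=N/D$ for the mean number of documents per task. Expectations include the draw of the tasks, and logarithms are natural.

### 2.1 The in-context predictor

An in-distribution (ID) document is a fresh sample from $\sum_z w_zP_z$. An out-of-distribution (OOD) document is generated in the same way from newly drawn tasks. It is independent of the corpus and has law
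$$Q=\sum_z w_z\,\mathbb E P_z .$$
We discard from $\mathcal X$ the documents with $Q(x)=0$. The next-token conditionals of $Q$ form the in-context predictor, which minimises the OOD log loss. In the random topic model they are the add-one rule.

### 2.2 The Bayesian learner

Let $\hat P$ be the conditional law of an ID document given $\mathcal C$. It minimises the ID log loss among all learners. We study
$$g(N)=\mathbb E\,D_{\rm KL}(\hat P\,\|\,Q),\qquad \bar g(N)=\frac1N\int_0^N g(t)\,dt,\qquad \Delta(N)=\mathbb E\,\|\hat P-Q\|_{\rm TV}. \tag{1}$$

The *gain* $g$ is the largest amount by which a learner can beat the in-context predictor in distribution, in nats per document. The learning curve of Cagnetta & Christensen, summed over positions, is $g(\infty)-g(N)$ in this notation. A corpus can be thinned to a smaller one, so $g$ is non-decreasing.

The *gap* $\Delta$ concerns all learners at once. For any algorithm that maps the corpus to a model, and any loss with values in $[0,1]$, the expected ID and OOD losses differ by at most $\Delta$.

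## 3 Learning-curve theory for arbitrary mixtures

**Prices.** For a tuple $\mathbf x=(x_1,\dots,x_s)$ and a multiset $\zeta$, let $\zeta^{[\mathbf x]}$ count the ordered $s$-tuples of distinct members of $\zeta$ that read $\mathbf x$. In a Poisson corpus of independent OOD documents, this count has mean $\prod_i NQ(x_i)$. Tasks reveal themselves by producing some tuples more often than that.

Give each document $x$ of task $z$ a *price* $\lambda_z(x,\zeta_z)\in[0,\infty)$, which may depend on the other documents of that task. Call the prices *admissible* if they discount every within-task count to the level of chance:
$$\sum_{z=1}^D\mathbb E\Big[\zeta_z^{[\mathbf x]}\prod_{i=1}^s e^{-\lambda_z(x_i,\zeta_z)}\Big]\le\prod_{i=1}^s NQ(x_i)\qquad\text{for all }s\ge1,\ \mathbf x\in\mathcal X^s. \tag{2}$$
Define the least mean price per document,
$$v(N)=\inf_{\lambda\text{ admissible}}\ \frac1N\sum_z\mathbb E\sum_x\zeta_z(x)\,\lambda_z(x,\zeta_z). \tag{3}$$
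This is a convex program, and each expectation in it involves one task. In a homogeneous mixture, averaging over $z$ shows that one price function suffices. The constraint then reads
$$\mathbb E\Big[\zeta^{[\mathbf x]}\prod_i e^{-\lambda(x_i,\zeta)}\Big]\le D^{s-1}\prod_i nQ(x_i), \tag{4}$$
so that the other tasks enter only through the factor $D^{s-1}$.

**Theorem 1.** *There is a universal constant $C$ such that, for every task mixture and every $N\ge1$,*
$$v(N)-1\ \le\ \bar g(N)\ \le\ v(N)+C\log\big(2+\log D+v(N)\big).$$

The natural scale of the problem is $\log D$, the entropy of a hidden label. On that scale the error is $O(\log\log D)$, whatever the length of the documents, the size of the corpus or the dimension of the tasks. The theorem also determines $g$. Since $g$ is monotone, it lies between the backward and forward difference quotients of $N\bar g(N)$. On steps of size $\epsilon N$, these are the difference quotients of $Nv(N)$, up to $O(1/\epsilon)$ times the error above.

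**Why one task is enough.** The lower bound on $\bar g$ is short: the Bayesian learner's own log-likelihood ratios give admissible prices. The upper bound says that tuples straddling several tasks, which (2) ignores, cannot be exploited. It follows from the next result. We identify sets with their indicator vectors.

**Theorem 2.** *Let $\xi_1,\dots,\xi_D$ be independent random finite subsets of a countable set, each taking finitely many values of each size. Suppose that, for some $p>0$,*
$$\sum_z\mathbb P(a\subseteq\xi_z)\le p^{|a|}\qquad\text{for every finite nonempty }a. \tag{5}$$
*Put $S=\sum_z\xi_z$, $\sigma_x=\mathbb ES(x)$ and $N=\sum_x\sigma_x$. Assume that $1\le N<\infty$ and that*
$$\Lambda=2+\log D+\frac1N\sum_x\sigma_x\log\frac p{\sigma_x}$$
*is finite. Then, with a universal constant $C$,*
$$H(S)\ge N\log(1/p)-CN\log\Lambda .$$

A direct count bounds the probability of a value $s$ of $S$ by $(Dp)^{|s|}$. This loses $\log D$ per point, which is the entire effect to be measured.

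Instead we hide the sets, one after another, in a single Poisson reservoir. Each step adds a set and removes a posterior sample of it, which leaves the law of the reservoir unchanged. The difficulty is to show that points added earlier are rarely removed later. Revealing a small part of each set before resampling achieves this. Appendix A proves Theorem 2, and Appendix B deduces Theorem 1.

## 4 When is in-context generalisation forced?

In this section the mixture is homogeneous, and we use the arguments $(n,D)$.

**The gap between seen and unseen tasks.** A small gain becomes a small total variation distance once the diversity is increased slightly.

**Theorem 3.** *Let $nD\ge1$. For every integer $k\ge2$ and every $0<\epsilon\le1$,*
$$\Delta(n,kD)\le C\,\frac{v\big((1+\epsilon)n,D\big)+\log(2+\log D)}{\epsilon\log k}.$$
*Conversely, let $b^2=\mathbb E\big[(\log^+\!\frac{P_1(X)}{Q(X)})^2\big]$ with $X\sim P_1$. Then*
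$$v(n,D)\le 2+(b+2)\sqrt{2\Delta(n,D)} .$$

Suppose that $v(n,D)=o(\log D)$ as $D\to\infty$. Then, for any fixed $\epsilon$, the gap vanishes with about $D^{1+\epsilon}$ tasks and $n/(1+\epsilon)$ documents per task. When $b=O(\log D)$, the condition $v=o(\log D)$ is also necessary for a vanishing gap. In this phase, any learner that does well on fresh documents from its training tasks does equally well on new tasks. No simplicity bias is involved.

**The equal-area rule.** Let $X_1,X_2,\dots$ be documents from one random task, and extend $Q$ to denote their joint law. The information density
$$\iota_m=\log\frac{Q(X_{m+1}\mid X_1,\dots,X_m)}{Q(X_{m+1})}$$
measures the benefit of $m$ documents known to share the task of the test document. Its mean is non-negative and non-decreasing in $m$.

Consider a sequence of mixtures with $L=\log D\to\infty$. Call it *concentrated*, with scale $n_0\to\infty$ and continuous profile $J$, if $\sup_m\mathbb E\iota_m^2=O(L^2)$ and
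$$\iota_m/L\to J(u)\ \text{ in probability whenever } m/n_0\to u>0 .$$
The profile is then bounded, non-negative and non-decreasing. Put $\bar J(u)=u^{-1}\int_0^uJ$.

**Theorem 4.** *For a concentrated sequence with $n/n_0\to u>0$, both $v/L$ and $\bar g/L$ converge to $(\bar J(u)-1)_+$. Moreover:*

- *if $\bar J(u)<1$, then $g/L\to0$ and $\Delta\to0$;*
- *if $\bar J(u)>1$, then $g/L\to J(u)-1$ and $\Delta\to1$.*

The transition occurs where $\int_0^u(J-1)=0$, as in the Maxwell construction of coding theory (Méasson et al., 2008). A learner given the task labels would start to gain earlier, at $J(u)=1$. Without labels the gain is delayed, and then jumps to $J(u)-1$.

**Unequal weights.** Keep the common prior, but allow weights with $Dw_z$ in a fixed compact subset of $(0,\infty)$. If $N/(Dn_0)\to u$, the same proof gives
$$\bar g/L=\sum_z w_z\big(\bar J(uDw_z)-1\big)_++o(1). \tag{6}$$
Each task thus contributes from its own threshold onwards, and more frequent tasks contribute first.

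## 5 Examples

**Mixtures of Markov chains.** A task is a $K\times K$ transition matrix with independent uniform rows. A document starts at a uniform token and makes $T$ transitions. Define
$$\phi(u)=\sum_{c\ge0}\frac{(c+1)u^c}{(1+u)^{c+2}}\log\frac{c+1}{1+u}.$$
This function rises from $0$ to $1-\gamma_{\rm E}$, where $\gamma_{\rm E}$ is Euler's constant.

**Corollary 5.** *Let $T\to\infty$, with $T^2\log K/K\to0$ and $\log D/T\to\rho\in(0,1-\gamma_{\rm E})$. Suppose that the number of tokens per parameter, $NT/(DK^2)$, tends to $u>0$. Let $u_c$ be the positive root of $\int_0^{u}(\phi-\rho)=0$. Then*
$$(g/T,\ \Delta)\ \longrightarrow\ \begin{cases}(0,\,0),&u<u_c,\\ (\phi(u)-\rho,\ 1),&u>u_c.\end{cases}$$

The same statement holds for the random topic model, with $NT/(DK)\to u$. It complements the $DK/NT$ law, which takes $N\to\infty$ first.

**Look-up tasks.** Concentration cannot be dropped from Theorem 4. Let a task be a list of $r$ independent uniform symbols from an alphabet of size $\lceil D^\alpha\rceil$, with $\alpha>1$. Let a document be a uniform position together with its symbol. For $n=ur$,
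$$g/L\to(\alpha-1)(1-e^{-u}). \tag{7}$$
There is no delay and no jump. The equal-area rule, applied to the mean profile $\alpha(1-e^{-u})$, would predict both. The reason is that pairs of documents can be recognised long before a whole task can. This is why (2) constrains tuples of every size.

## 6 Conclusions

The statistical limit of specialisation in any mixture of independent tasks reduces to a calculation within single tasks. The reduction covers hidden Markov models and heterogeneous corpora without further assumptions. It also identifies a phase in which out-of-distribution generalisation follows from the data alone.

These results concern information and not computation. Above the threshold, gradient training may need many more documents than the Bayesian learner, and the program (3) may itself be hard to evaluate. The universal constants are not optimised, so the bounds are informative for large diversity. Two questions remain open: whether the $\log\log D$ error can be replaced by a constant, and whether efficient learners obey a similar single-task principle.

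### Reproducibility statement

All results are proved in the appendices from standard facts of probability and information theory. The paper contains no experiments.

## Appendix A. The entropy of a union

This appendix proves Theorem 2. Auxiliary notation is local to each appendix, and $C$ denotes universal constants. A random set is *$r$-spread* if it contains each fixed finite set $a$ with probability at most $r^{|a|}$.

**Set-up.** Put
$$B=\Lambda^3\ge8,\qquad r=B^4p,\qquad q=B^6p,\qquad \delta=r/q=B^{-2}.$$
If $q>1$, the theorem follows from $H(S)\ge0$. So assume $q\le1$.

Let $\xi$ be $\xi_z$ for a uniformly random $z$. Write $\pi_x=\mathbb P(x\in\xi)$ and $n=\mathbb E|\xi|=N/D$. For nonempty $a$,
$$\mathbb P(a\subseteq\xi)\le p^{|a|}/D,\qquad\text{and}\qquad \frac1n\sum_x\pi_x\log\frac p{\pi_x}=\Lambda-2. \tag{8}$$

The *reservoir* $W$ has independent Poisson$(q)$ counts at all sites and is independent of $\xi$. Put $V=W+\xi$. For a multiset $U$ and a finite set $a$, write $U^a=\prod_{x\in a}U(x)/q$. The law of $W+a$ has density $U\mapsto U^a$ with respect to the law of $W$. For fixed finite sets $a,b$,
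$$\mathbb E\,(W+a)^b=(1+1/q)^{|a\cap b|}=\sum_{c\subseteq a\cap b}q^{-|c|}. \tag{9}$$
If $a\cap b\neq\emptyset$, this is at most twice the sum over nonempty $c$, because $q\le1$.

**Restoring spread.** Let $\zeta$ be a random set with finitely many values. There are a function $G$ of $\zeta$, and a set $a_G\subseteq\zeta$ determined by $G$, such that $\zeta\setminus a_G$ is $r$-spread given $G$ and
$$H(G)\le1+\mathbb E|a_G|\log(1/r). \tag{10}$$

To see this, let $R_1$ be the support of the law of $\zeta$. While $R_i$ is nonempty, choose an inclusion-maximal $a_i$ with $\mathbb P(a_i\subseteq\zeta\mid\zeta\in R_i)\ge r^{|a_i|}$. One exists, since the empty set satisfies the inequality. Set $G=i$ on the members of $R_i$ containing $a_i$, and let $R_{i+1}$ be the remaining members. Maximality gives the spread property.

With $u_i=\mathbb P(\zeta\in R_i)$, we have $\mathbb P(G=i)=u_i-u_{i+1}\ge u_ir^{|a_i|}$. Also
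$$\sum_i(u_i-u_{i+1})\log(1/u_i)\le\int_0^1\log(1/u)\,du=1 .$$
This proves (10). If $\zeta$ is already $r$-spread, we take $G$ constant and $a_G=\emptyset$.

**Pinning.** Call a size $j\ge1$ *regular* if $\mathbb P(|\xi|=j)\ge1/(BDj^3)$. The other sizes contribute at most $2/(BD)\le2n/B$ to $\mathbb E|\xi|$. For now, condition on $|\xi|=j$ with $j$ regular; the symbols $\pi_x$ and $n$ keep their unconditional meaning. By (8),
$$\mathbb P(a\subseteq\xi)\le Bj^3p^{|a|}. \tag{11}$$

Let $m=\lceil j/B\rceil$. We build transcripts $Y_0,\dots,Y_m$, independently of $W$. Each $Y_k$ determines a set $A_k\subseteq\xi$ such that $\xi\setminus A_k$ is $r$-spread given $Y_k$.

1. Restore spread for $\xi$, and put $Y_0=G$ and $A_0=a_G$. If $j\le B$, then (11) shows that $\xi$ is already $r$-spread, so $A_0=\emptyset$.
2. Given $Y_k$, draw $x_{k+1}$ uniformly from $\xi$. Restore spread for $\xi\setminus(A_k\cup\{x_{k+1}\})$ under its law given $(Y_k,x_{k+1})$. Put $Y_{k+1}=(Y_k,x_{k+1},G)$ and $A_{k+1}=A_k\cup\{x_{k+1}\}\cup a_G$.

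**Few points are revealed.** Write $\pi^{(k)}_x=\mathbb P(x\in\xi\mid Y_k)$. Given $Y_k$, the point $x_{k+1}$ has law $\pi^{(k)}/j$. Hence
$$I(\xi;x_{k+1}\mid Y_k)=\mathbb E\log\big(1/\pi^{(k)}_{x_{k+1}}\big).$$
The logarithm vanishes for $x\in A_k$. For other $x$, use
$$\log\frac1{\pi^{(k)}_x}\le\log\frac1r+\log\frac rp+\log\frac p{\pi_x}+\frac{\pi_x}{\pi_x^{(k)}} .$$
The last three terms are non-negative. At $x=x_{k+1}$, the last has mean at most $n/j$. Put $\beta_j=\mathbb E\log(p/\pi_{x_1})$. The chain rule and (10) give
$$I(\xi;Y_m)\le\mathbb E|A_m|\log\frac1r+(m+1)+m\Big(4\log B+\beta_j+\frac nj\Big).$$

On the other hand, the law of $\xi$ given $Y_m$ is supported on supersets of $A_m$. By (11),
$$I(\xi;Y_m)\ge\mathbb E|A_m|\log\frac1p-\log(Bj^3).$$
Since $j\le mB\le B^m$, we have $\log(Bj^3)\le4m\log B$. Comparing the two bounds and dividing by $\log(r/p)=4\log B$ yields
$$\mathbb E|A_m|\le m\Lambda_j,\qquad \Lambda_j:=3+\beta_j+n/j. \tag{12}$$

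Now choose $k$ uniformly from $\{0,\dots,m-1\}$, independently of everything else. Define
$$Y=(j,k,Y_k),\quad Y^+=(j,k,Y_{k+1}),\quad A=A_k,\quad x_*=x_{k+1},\quad a_*=A_{k+1}\setminus A_k .$$
By (12), $\mathbb E|a_*|\le\Lambda_j$. If $j\le B$ then $A=\emptyset$, and otherwise $m\le2j/B$. Therefore
$$\mathbb P(x_*\in A)\le2\Lambda_j/B,\qquad \mathbb P(|a_*|>B)\le\Lambda_j/B. \tag{13}$$

**One pin barely raises the likelihood.** For $0\le i\le m$, define
$$Z_i(U)=\sum_s\mathbb P(\xi=s\mid Y_i)\,U^{s\setminus A_i}.$$
Given $Y_i$, the law of $V$ has density $Z_i$ with respect to the law of $W+A_i$. By (9) and the spread property, for each fixed finite set $b$,
$$\mathbb E_W\,Z_i(W+b)\le(1+\delta)^{|b\setminus A_i|}. \tag{14}$$

The quantity $\mathbb E\log Z_0(V)$ is an average of relative entropies, so it is non-negative. Jensen's inequality and (14), with $b=\xi$, give $\mathbb E\log Z_m(V)\le j\delta\le m/B$. Averaging the telescoping sum over $k$,
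$$\mathbb E\log\big(Z_{k+1}(V)/Z_k(V)\big)\le1/B .$$

Put $\omega=(1+\delta)^{-|a_*|}Z_k(V)/Z_{k+1}(V)$. Given $Y^+$, the density $Z_{k+1}$ cancels, and (14) with $b=A_{k+1}$ gives $\mathbb E\omega\le1$. Consequently
$$\mathbb E[\omega-1-\log\omega]\le1/B+\delta\Lambda_j\le\Lambda_j/B .$$
The integrand is non-negative, and it exceeds one when $\omega<e^{-2}$. Thus
$$\mathbb P\big(Z_{k+1}(V)>e^2Z_k(V)\big)\le\Lambda_j/B. \tag{15}$$

**Good draws.** Remove the conditioning on the size. For other sizes, put $Y=|\xi|$ and $Y^+=(Y,x_*)$, with $x_*$ uniform in $\xi$ if $\xi$ is nonempty. Call $(V,Y^+)$ *good* if the size is regular and
$$x_*\notin A,\qquad |a_*|\le B,\qquad Z_{k+1}(V)\le e^2Z_k(V).$$
By (8), $\sum_j j\,\mathbb P(|\xi|=j)\Lambda_j\le n(\Lambda+2)$, where the sum is over regular sizes. With (13) and (15), this gives
$$\mathbb E\big[|\xi|;\ \text{not good}\big]\le Cn\Lambda/B. \tag{16}$$

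For regular sizes, and sets $b\ni x$ with $|b|\le B$, put
$$\alpha(x,b\mid Y)=|\xi|\,\mathbb P(x_*=x,\ a_*=b\mid Y),$$
and put $\alpha=0$ otherwise. Note that $Y$ determines $|\xi|$, that $\sum_{x,b}\alpha(x,b\mid Y)\le|\xi|$, and that $\alpha$ vanishes unless $b\cap A=\emptyset$.

By Bayes' rule, the probability of a value of $Y^+$ given $(V,Y)$ is its probability given $Y$, multiplied by $V^{a_*}Z_{k+1}(V)/Z_k(V)$. Hence
$$|\xi|\,\mathbb P(x_*=x,\ a_*=b,\ \text{good}\mid V,Y)\le e^2\,\alpha(x,b\mid Y)\,V^b. \tag{17}$$

**One exchange.** Given $(W,\xi)$, generate $Y$. Using fresh randomness, draw a new pair $(\xi',Y^{+\prime})$ from the conditional law of $(\xi,Y^+)$ given $(V,Y)$. Put $W'=V-\xi'$. Then
$$W+\xi=W'+\xi',\qquad (W',\xi',Y^{+\prime})\overset{d}=(W,\xi,Y^+).$$
Let $F$ be a random set such that $(W,F)$ is independent of $\xi$ and of the randomness used in this step. We claim that
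$$\mathbb E\,|\xi'\cap(\xi\cup F)|\le\frac{Cn\Lambda}B+\frac{e^2\,\mathbb E|F|}{BD}. \tag{18}$$

Given $(W,F,\xi,Y,\xi')$, the point $x_*'$ is uniform in $\xi'$. So the left side is $\mathbb E[|\xi|;\,x_*'\in\xi\cup F]$. Define the deterministic function
$$R(x,U)=\sum_b\mathbb E[\alpha(x,b\mid Y)]\,U^b,$$
which is non-decreasing in $U$. Call $x$ *hot* if $R(x,W)>1/(BD)$. Four cases cover the event $x'_*\in\xi\cup F$.

1. *The new draw is not good.* This contributes at most $Cn\Lambda/B$, by (16).

2. *It is good and $a_*'$ meets $\xi$.* This includes every good draw with $x'_*\in\xi$. For $b$ disjoint from $A$ with $|b|\le B$, (9) and the spread property give
$$\mathbb E[V^b;\ b\cap\xi\ne\emptyset\mid Y]\le2\big((1+\delta)^B-1\big)\le4/B .$$
By (17), this case contributes at most $4e^2n/B$.

3. *The point $x_*'$ is hot.* Since $W\le V$ and $(V,\xi')\overset d=(V,\xi)$, this contributes at most $BD\,\mathbb E\sum_{x\in\xi}R(x,V)$. For $b\ni x$ with $|b|\le B$, (8) and (9) give
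$$\mathbb E[V^b;\ x\in\xi]\le\frac2D\big((1+p/q)^B-1\big)\le\frac4{DB^5}.$$
As $\sum_{x,b}\mathbb E\alpha(x,b\mid Y)\le n$, the contribution is at most $4n/B^4$.

4. *It is good, $a'_*\cap\xi=\emptyset$, and $x_*'\in F$ is not hot.* In (17) we may now replace $V^b$ by $W^b$. Since $Y$ is independent of $(W,F)$, averaging over $Y$ bounds the contribution by
$$e^2\,\mathbb E\sum_{x\in F\text{ not hot}}R(x,W)\le\frac{e^2\,\mathbb E|F|}{BD}.$$

This proves (18).

**Many exchanges.** Let $\ell=\lceil\Lambda\rceil$. Take independent copies $\eta_1,\dots,\eta_{\ell D}$ of $\xi$, each generated by first choosing its index $z$. Starting from an independent reservoir $W_0$, perform the exchanges
$$W_{t-1}+\eta_t=W_t+\eta'_t .$$
By induction, $W_t,\eta_1',\dots,\eta_t'$ are mutually independent, with the laws of $W$ and $\xi$. Indeed, $(W_t,\eta'_t)$ has the product law, and it is generated from variables that are independent of the earlier outputs.

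Put $\tilde S=\sum_t\eta_t$, $S'=\sum_t\eta_t'$ and $W_*=W_{\ell D}$. Apply (18) at step $t$ with $F=\eta_1\cup\dots\cup\eta_{t-1}$, so that $\mathbb E|F|\le\ell Dn$. The later inputs are independent of $\eta_t'$, and they cover any given site with probability at most $\ell p\le\ell/B$. So $\eta_t'$ meets the support of $\tilde S$ in at most $Cn\Lambda/B$ points on average. Summing over $t$,
$$\mathbb E\,|\min(\tilde S,S')|\le CN\Lambda^2/B=CN/\Lambda .$$
Since $W_0+\tilde S=W_*+S'$, we also have $(\tilde S-W_*)_+\le\min(\tilde S,S')$.

**The entropy bound.** Take independent spare copies $\xi''_1,\dots,\xi''_D$ of the original sets. Realise $\xi_z$ as the first input with index $z$, or as $\xi_z''$ if there is none. The latter happens with probability at most $e^{-\ell}$. The resulting sets have the required joint law.

Split their sum as $S=S_1+S_2$, where $S_1=\min(S,W_*)$. By the previous paragraph,
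$$S_1\le W_*,\qquad S_2\le S'+\sum_z\xi_z'',\qquad \mathbb E|S_2|\le CN/\Lambda .$$
The two dominating multisets are independent. A Poisson$(q)$ variable is at least $i$ with probability at most $q^i$. The second multiset is a sum of $(\ell+1)D$ independent $p$-spread sets, so we may take a union bound over the assignments of points to these sets. For fixed $s_1,s_2$, we obtain
$$\mathbb P(S_1=s_1,\ S_2=s_2)\le q^{|s_1|}\big((\ell+1)Dp\big)^{|s_2|}.$$
Taking logarithms and using $\log((\ell+1)D)\le C\Lambda$,
$$H(S_1,S_2)\ge N\log(1/p)-6N\log B-CN .$$
Finally, $S$ has at most $2^{|S|}$ sub-multisets, so $H(S_1,S_2)\le H(S)+N\log2$. This proves Theorem 2. ∎

## Appendix B. The learning curve

This appendix proves Theorem 1.

**Gain and relative entropy.** Let $X_1,X_2,\dots$ be an infinite sequence of ID documents. The corpus consists of the first $M$ of them, where $M\sim\mathrm{Poisson}(N)$ is independent of the sequence. Put
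$$r_i=\mathbb P(X_i\mid X_1,\dots,X_{i-1})/Q(X_i).$$
We have $\mathbb P(M\ge i)=\int_0^N\mathbb P(\mathrm{Poisson}(t)=i-1)\,dt$. The chain rule and exchangeability therefore give
$$N\bar g(N)=\mathbb E\sum_{i\le M}\log r_i=D_{\rm KL}(\mathcal C\,\|\,\Pi), \tag{19}$$
where $\Pi$ has independent Poisson counts of means $NQ(x)$.

**Lower bound.** Charge document $i$ the price $\lambda_i=\log^+r_i$. Since $t\log(1/t)\le1/e$, we have $\mathbb E\lambda_i\le\mathbb E\log r_i+1/e$. Moreover,
$$\mathbb E\big[\mathbf 1\{X_i=x\}e^{-\lambda_i}\mid X_1,\dots,X_{i-1}\big]\le Q(x).$$
For a tuple of distinct indices, apply this inequality from the largest index to the smallest. There are $N^s$ such tuples in the corpus on average. So the expected number of tuples reading $\mathbf x$, each weighted by $e^{-\sum\lambda_i}$, is at most $\prod_iNQ(x_i)$. The bound persists if we keep only tuples within a task.

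Let $\lambda_z(x,\zeta)$ be the conditional mean, given $\zeta_z=\zeta$, of the price of a uniformly chosen copy of $x$ in task $z$. In a uniformly chosen tuple of task $z$ reading $\mathbf x$, the $i$-th member is a uniform copy of $x_i$. Jensen's inequality thus gives (2). The mean price is unchanged, so $v\le\bar g+1/e$.

**Turning prices into spread.** Take admissible prices with finite mean $\bar\lambda$, and a large number $R\ge1$. Independently for each $z$ and $x$, give the copies of $x$ in $\zeta_z$ distinct *tags*, chosen uniformly from
$$\big\{1,\dots,\ \lceil RNQ(x)e^{\lambda_z(x,\zeta_z)}\rceil+\zeta_z(x)\big\}.$$
This produces independent sets $\xi_z\subset\mathcal X\times\mathbb N$, each with finitely many values of each size. For a set $a$ of $s$ points $(x_i,y_i)$,
$$\mathbb P(a\subseteq\xi_z\mid\zeta_z)\le\zeta_z^{[\mathbf x]}\prod_i\big(RNQ(x_i)e^{\lambda_z(x_i,\zeta_z)}\big)^{-1}.$$
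Hence (2) implies (5) with $p=1/R$.

Let $(X,U)$ have law $\sigma/N$, with $\sigma$ as in Theorem 2. Then $X\sim Q$, and
$$h:=\frac1N\sum\sigma\log\frac p\sigma=H(U\mid X)-\mathbb E\log(RNQ(X)).$$
Put $\kappa=\lceil\log^+(U/(RNQ(X)))\rceil$. The range of the tags gives $\mathbb E\kappa\le\bar\lambda+1+O(1/R)$, where the last constant depends on the mixture. Take $R$ so large that $\mathbb E\kappa\le\bar\lambda+2$.

Given $X$ and $\kappa$, the tag has at most $RNQ(X)e^\kappa$ values. A non-negative integer variable satisfies $H(\kappa)\le1+\log(1+\mathbb E\kappa)$. Therefore
$$h\le\bar\lambda+3+\log(\bar\lambda+3),\qquad \Lambda=2+\log D+h. \tag{20}$$

**Upper bound.** Given $S$, list the tags of the copies of each $x$ in uniformly random order. The entropy of these lists given $\mathcal C$ is
$$H(S\mid\mathcal C)+\mathbb E\sum_x\log\mathcal C(x)!-\mathbb E\sum_{x,y}\log S(x,y)!\,.$$
It is at most $NH(U\mid X)$, as we see by coding each tag with the law of $U$ given $X$. Since $\log i!\le\binom i2$ and the tasks are independent, the subtracted term is at most $\sum\sigma^2\le Np\le N$.

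Writing out (19),
$$H(\mathcal C)=-N\bar g+N-N\,\mathbb E\log(NQ(X))+\mathbb E\sum_x\log\mathcal C(x)!\,.$$
Adding the two relations gives
$$H(S)\le N(\log R+h+2-\bar g).$$
Theorem 2 gives $H(S)\ge N\log R-CN\log\Lambda$. Thus $\bar g\le h+2+C\log\Lambda$. Insert (20) and let $\bar\lambda\downarrow v$. ∎

## Appendix C. The gap between seen and unseen tasks

This appendix proves Theorem 3. By symmetry, the ID document may be taken from task 1. Adding a task then adds independent noise to the corpus, so $\Delta(n,D)$ is non-increasing in $D$.

**Upper bound.** We use the truncation argument of channel resolvability (Han & Verdú, 1993). Split $kD$ tasks into $k$ groups of size $D$, and reveal the group of every training document. This can only increase the gap. The predictor becomes $k^{-1}\sum_a\hat P_a$, where the $\hat P_a$ are independent Bayesian predictors for $(n,D)$.

For fixed $x$, the ratios $r_a=\hat P_a(x)/Q(x)$ are independent with mean one. Truncate them at $\sqrt k$. The truncated variables have variance at most $\sqrt k$, so
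$$\mathbb E\Big|\frac1k\sum_ar_a-1\Big|\le k^{-1/4}+2\,\mathbb E[r_1;\ r_1>\sqrt k].$$
Average over $x\sim Q$, and use $\mathbb E[r_1\log^+r_1]\le g(n,D)+1$. This gives
$$\Delta(n,kD)\le\frac{2g(n,D)+3}{\log k}.$$
Monotonicity gives $g(n,D)\le(1+1/\epsilon)\,\bar g((1+\epsilon)n,D)$. Theorem 1 now yields the first claim.

**Converse.** Let $X$ be an ID document from task 1, and put $\hat r=\hat P(X)/Q(X)$. On the set where $\hat P>2Q$, we have $\hat P\le2(\hat P-Q)$. Hence $\mathbb P(\hat r>2)\le2\Delta$.

Since $\mathbb E[\hat P(X)/P_1(X)]\le1$, the variable $\log^+(\hat P(X)/P_1(X))$ has second moment at most $2$. So $\|\log^+\hat r\|_2\le b+\sqrt2$. By Cauchy–Schwarz,
$$g=\mathbb E\log\hat r\le\log2+(b+\sqrt2)\sqrt{2\Delta}.$$
Combine this with $v\le\bar g+1/e\le g+1/e$. ∎

## Appendix D. The equal-area rule

This appendix proves Theorem 4 and equation (6).

**Random order.** Give the documents $d$ of one task independent uniform times $t_d\in[0,1]$. Let $\iota_d$ be the information density of $d$ given the earlier documents of that task. Averages over a *typical document* mean $n^{-1}\mathbb E\sum_d$.

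A typical document has a uniform time $t$, independent of $(\zeta,d)$, and it has Poisson$(nt)$ predecessors. The concentration hypotheses therefore give $\iota_d/L-J(ut_d)\to0$ in $L^1$. It follows that
$$\mathbb E[\iota_d\mid\zeta]/L\to\bar J(u)\quad\text{in }L^1, \tag{21}$$
where the conditional expectation averages over the times, with $d$ fixed.

**Prices cannot be lower.** Let $\mathbf x$ list all $s$ documents of a possible value of $\zeta$. In (4), keep only the event that $\zeta$ equals this value. Its probability times $\zeta^{[\mathbf x]}$ is $e^{-n}n^sQ(x_1,\dots,x_s)$. Weakening $D^{s-1}$ to $D^s$, we obtain
$$\sum_d\lambda_d\ge-n+\sum_d(\iota_d-L).$$
Prices are non-negative, so $\liminf v/L\ge(\bar J(u)-1)_+$.

**Two sequential bounds.** Sum over the tuples of distinct documents of one task that read $\mathbf x$. Conditioning from the latest document to the earliest, as in Appendix B,
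$$\mathbb E\sum_{\text{tuples}}\prod_ie^{-\iota_{d_i}}\le\prod_inQ(x_i), \tag{22}$$
$$\mathbb E\sum_{\text{tuples}}\prod_ie^{-(\iota_{d_i}-L)_+}\le D^{s-1}\prod_inQ(x_i). \tag{23}$$
In (23), each later document contributes at most $DQ(x_i)$. The earliest contributes at most its marginal probability $Q(x_i)$.

**Admissible prices.** Fix $\eta\in(0,1)$, and put $\beta=\max(\bar J(u),1)+\eta$. Since $J(0+)\le\bar J(u)$, we can fix $\epsilon\in(0,1)$ with $J(\epsilon u)\le\beta$. Define
$$\lambda'_d=(\mathbb E[\iota_d\mid\zeta]-L)_++\eta L,$$
$$\lambda''_d=(\beta-1)L+\log\frac1\epsilon+\epsilon^{-1/\eta}\,\mathbb E\big[(\iota_d-\beta L)_+\mathbf 1\{t_d\le\epsilon\}\mid\zeta\big].$$
Both depend only on $\zeta$ and on the content of $d$.

For $s\ge1/\eta$, Jensen's inequality and (22) show that $\lambda'$ satisfies (4), because $D^{(1-\eta)s}\le D^{s-1}$.

For $s<1/\eta$, fix a tuple, and let $E$ be the event that all its times are at most $\epsilon$. Given $\zeta$, this event has probability $\epsilon^s$. Each member $d$ of the tuple satisfies
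$$\mathbb E[(\iota_d-L)_+\mid\zeta,E]\le\lambda_d''-\log(1/\epsilon).$$
Restricting to $E$ and applying Jensen's inequality,
$$\mathbb E\Big[\prod_ie^{-(\iota_{d_i}-L)_+}\Bigm|\zeta\Big]\ge\prod_ie^{-\lambda''_{d_i}}.$$
By (23), $\lambda''$ satisfies (4) for these $s$.

Thus $\max(\lambda',\lambda'')$ is admissible. By (21) and the choice of $\epsilon$, both $\lambda'/L$ and $\lambda''/L$ tend to $\beta-1$ in $L^1$. Letting $\eta\downarrow0$ gives $v/L\to(\bar J(u)-1)_+$. Theorem 1 gives the same limit for $\bar g/L$.

**Unequal weights.** Both bounds apply to task $z$ separately, with $(n,D)$ replaced by $(Nw_z,1/w_z)$. The lower bound used only that task's term in (2). The constructed prices make that term at most $w_z\prod_iNQ(x_i)$, and these bounds sum to the right side of (2). Convergence is uniform in $z$, by compactness of the range of $Dw_z$. This proves (6).

**The gain.** The convex functions $u\mapsto u\,\bar g(un_0,D)/L$ converge to $(\int_0^uJ-u)_+$. Their derivatives $g/L$ therefore converge wherever the limit is differentiable. By monotonicity, this also holds along any sequence with $n/n_0\to u$. This gives both limits for $g$.

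**Below the threshold.** Choose $\eta>0$ with $\bar J((1+\eta)u)<1-\eta$. Put $D_1=\lfloor D^{1-\eta}\rfloor$ and $k=\lfloor D^\eta\rfloor$. The mixtures with $D_1$ tasks are concentrated with profile $J/(1-\eta)$, so $v((1+\eta)n,D_1)=o(L)$. By Theorem 3,
$$\Delta(n,D)\le\Delta(n,kD_1)\to0 .$$

**Above the threshold.** Let $\tilde P=D^{-1}\sum_zQ(\cdot\mid\zeta_z)$ be the law of an ID document given the labelled corpus. Then $\mathbb E[\hat P(X)/\tilde P(X)]\le1$. Take $X$ from task 1, and let $\iota$ be its information density given $\zeta_1$. The other tasks are independent of $X$, so
$$\tilde P(X)/Q(X)=e^\iota/D+Z,\qquad Z\ge0,\quad\mathbb EZ\le1 .$$
With $\hat r$ as in Appendix C, it follows that
$$\log\hat r\le(\iota-L)_++Z',\qquad Z'\ge0,\quad\mathbb EZ'\le2. \tag{24}$$
After division by $L$, the right side converges in $L^1$ to $J(u)-1>0$. The mean of the left side has the same limit. Hence $\log\hat r/L\to J(u)-1$ in probability.

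For an OOD document, the ratio $\hat P/Q$ has mean one. The test $\hat P/Q>D^{(J(u)-1)/2}$ therefore separates ID from OOD documents with vanishing error, and $\Delta\to1$. ∎

## Appendix E. The examples

This appendix proves Corollary 5 and equation (7). For the corollary, we check concentration with $n_0=K^2/T$ and $J=\phi/\rho$.

**Second moment.** Let $c_{ab}$ be the transition counts of a document $x$. The Dirichlet moment formula gives
$$\mathbb EP(x)^2\le Q(x)^2\prod_{a,b}\binom{2c_{ab}}{c_{ab}}\le4^TQ(x)^2 .$$
By Jensen's inequality, $\mathbb Ee^{\iota_m}\le\sum_x\mathbb EP(x)^2/Q(x)\le4^T$. Also $\mathbb Ee^{-\iota_m}\le1$. Hence $\sup_m\mathbb E\iota_m^2=O(T^2)$.

**Reduction to counts.** Let $G$ be the event that the test document $(x_0,\dots,x_T)$ has no repeated token. Its probability is $\prod_{t\le T}(1-t/K)\to1$. Let $M(a,b)$ count the transitions $a\to b$ in the $m$ training documents, and put $M(a)=\sum_bM(a,b)$. On $G$, conjugacy gives
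$$\iota_m=\sum_{t=1}^T\chi_t,\qquad\chi_t=\log\frac{1+M(x_{t-1},x_t)}{1+M(x_{t-1})/K}.$$

Let $E$ be the event that all entries of the transition matrix are at most $5\log K/K$, and all its column sums are within $C\sqrt{\log K/K}$ of one. Each column has independent Beta$(1,K-1)$ entries. Their tail bound and Bernstein's inequality give $\mathbb P(E)\to1$.

On $E$, the token at each time $s\le T$ has probabilities $(1+o(1))/K$, uniformly, because $T\sqrt{\log K/K}\to0$. By symmetry, $E$ has probability $\mathbb P(E\mid G)\to1$ given any particular test document in $G$.

**Limit of the counts.** Condition on such a document, let $mT/K^2\to u$, and fix $t\ne t'$. The two entries $Kp(x_t\mid x_{t-1})$ and $Kp(x_{t'}\mid x_{t'-1})$ are independent. Each is $K$ times a Beta$(2,K-1)$ variable, so each converges to a Gamma$(2,1)$ variable $\Gamma$.

Given a matrix in $E$, the training documents are independent, and $M(a,b)$ has mean $(1+o(1))uKp(b\mid a)$. The expected number of pairs of occurrences of our two transitions within a single document is smaller than their total mean by a factor $O(T\log K/K)$. The two counts are therefore asymptotically independent Poisson variables with these means. Furthermore, $M(a)/K$ has mean $u+o(1)$ and variance $O(T/K)$.

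It follows that $(\chi_t,\chi_{t'})$ converges, uniformly in $t\neq t'$, to two independent copies of $\log\frac{1+Y}{1+u}$, where $Y\sim\mathrm{Poisson}(u\Gamma)$. Since
$$\mathbb P(Y=c)=\frac{(c+1)u^c}{(1+u)^{c+2}},$$
the mean of this limit is $\phi(u)$. On $E$, the variables $M(x_{t-1},x_t)$ and $M(x_{t-1})/K$ have bounded means, so $\chi_t$ has bounded moments of every order. Chebyshev's inequality now gives $\iota_m/T\to\phi(u)$ in probability.

**The threshold.** The function $\phi$ is continuous, and it is non-decreasing as a limit of $\mathbb E\iota_m/T$. It satisfies $\phi(u)\sim(2\log2-1)u$ at zero and $\phi(\infty)=\mathbb E\log\Gamma=1-\gamma_{\rm E}$. Its running average thus increases strictly from $0$ to $1-\gamma_{\rm E}$, so $u_c$ exists and is unique. Theorem 4 gives Corollary 5.

**Topics.** Take $n_0=K/T$. The second-moment bound is unchanged, with token counts in place of transition counts. A test document has no repeated token with probability tending to one, and in that case
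$$\iota_m=\sum_{t=1}^T\log\frac{(1+M(x_t))(K+t-1)}{K+mT+t-1},$$
where $M$ counts the training tokens. Given the document, any two of the $Kp(x_t)$ converge to independent Gamma$(2,1)$ variables. Given the topic, the counts are multinomial. The same Poisson limit and the same conclusion follow.

**Look-up tasks.** With probability $1-e^{-u}$, the position of the test document has already appeared in its task. In that case $\iota=\log\lceil D^\alpha\rceil$, and otherwise $\iota=0$. Inequality (24), whose derivation used no concentration, gives the upper bound in (7).

When the position has appeared, the corpus contains the test document, so it certifies that some task holds this symbol at this position. Hence $\hat P(X)\ge1/(rD)$ and $\hat r\ge D^{\alpha-1}$. Since $g\ge\mathbb E\log^+\hat r-1/e$, the matching lower bound follows. ∎
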